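# Relevant change points in functional data with an arbitrary mean: binary segmentation without a step function model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint angle curves of a runner change in many ways during a run. Sensors slip, fatigue builds up gradually, and now and then the movement changes abruptly. Abrupt changes of size larger than a threshold $\Delta$ can be sought by segmenting the series and discarding the small estimated jumps. The theory for this approach assumes that the mean is a step function whose jumps, including the irrelevant ones, can all be detected.

We show that this model is not needed. In any separable Banach space, binary segmentation is consistent in the Skorokhod topology for every càdlàg mean. It therefore recovers the relevant changes among infinitely many irrelevant ones and under arbitrary continuous drift, unless a jump has size exactly $\Delta$. No method can avoid this exception. For Gaussian errors the critical stopping threshold is $\sigma\sqrt{2\log n}$: below it, a continuous mean can produce arbitrarily large false jumps. Up to logarithms, the best Skorokhod rate of binary segmentation is the square root of the minimax rate. A second segmentation attains the minimax rate adaptively.

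## 1 Introduction

This paper concerns the detection of large jumps in a functional time series whose mean also changes in many unimportant ways. The problem comes from Bastian, Basu and Dette (2024), who study knee angle curves of runners. They call a change relevant if its sup-norm exceeds $\Delta$. Their procedure first estimates all change points by binary segmentation and then keeps those with a large estimated jump.

The case for relevant changes is that, as Tukey (1991) argued, two means are hardly ever equal. Yet the guarantees for the procedure require a mean that is exactly constant between finitely many fixed change points, all of which the first step must find. If small changes occur everywhere, the first step has no finite set to estimate. It will make more and more cuts, and it is unclear what the second step then reports. Two nearby cuts might divide a relevant jump into two irrelevant halves. A very short segment might create a large jump out of noise. Bounds on the mean squared error exclude neither event.

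**Our contribution.** We prove that neither event occurs asymptotically, assuming only that the mean has one-sided limits.

First, every algorithm that cuts at CUSUM maximizers until no segment is significant is consistent in the Skorokhod topology and recovers the relevant changes (Theorem 4.1). The errors need only be stationary and ergodic with two moments.

Second, we find the stopping thresholds for which this holds. For Gaussian errors and thresholds $c\sigma\sqrt{\log n}$, all these algorithms succeed for every mean if $c>\sqrt2$. They all fail for some continuous mean if $c<\sqrt2$ (Theorem 4.2).

Third, we determine the attainable accuracy (Theorem 4.3). For smoothness $\beta$, plain binary segmentation has the Skorokhod rate $n^{-\beta/(4\beta+2)}$, up to logarithms, at its best threshold. A segmentation by longest homogeneous windows attains the optimal rate $(\log n/n)^{\beta/(2\beta+1)}$ without knowing $\beta$.

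**Related literature.** Binary segmentation was analysed by Vostrikova (1981), Venkatraman (1992) and Fryzlewicz (2014), and for functional data by Rice and Zhang (2022). Kutta, Dette and Wang (2025) give a multiscale method in Banach spaces. All assume a step function, as do the sup-norm tests for a relevant change of Dette, Kokot and Aue (2020) and Bastian (2026). Beyond step functions, Fryzlewicz (2026) modifies binary segmentation to find kinks, and Xu, Cai and Tan (2026) prove pointwise rates for greedy trees under an impurity decrease condition. Bastian and Dette (2025) allow gradual variation, but test for deviations from a benchmark rather than for jumps.

Two works are closest to ours. Boysen et al. (2009) prove Skorokhod consistency of the global minimizer of a jump-penalized least squares criterion for scalar data, and the use of this topology follows them. We know of no such result for greedy segmentation, even for scalar data. Spokoiny (1998) estimates a discontinuous function by choosing the largest acceptable window around each point, following Lepski (1990). Algorithm 2 is a version of his rule. What we add is that it passes each large jump in a single step, which gives a Skorokhod oracle inequality.

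## 2 Relevant change points of an arbitrary mean

Let $(\mathbb B,\|\cdot\|)$ be a nontrivial real separable Banach space. The main example is $C([0,1])$ with the sup-norm. Let $\mathcal D$ be the set of functions $\mu:[0,1]\to\mathbb B$ that are right-continuous, have left limits and are continuous at $1$. We observe
$$X_j=\mu_j+\epsilon_j,\qquad \mu_j=\mu\big((j-1)/n\big),\qquad j=1,\dots,n,$$
with $\mu\in\mathcal D$. Write $J_\mu(s)=\mu(s)-\mu(s-)$. The jumps may be dense, but for $\Delta>0$ the set of relevant change points
$$S_{\rm rel}(\Delta)=\{s\in(0,1):\|J_\mu(s)\|>\Delta\}$$
is finite.

Intervals $I=(l,r]$ of indices consist of integers, and $\bar y_I$ is the average of a sequence $y$ over $I$. The estimator has two steps.

**Step 1:** Assign to each $j$ an interval $I(j)\ni j$ and put $\hat\mu_j=\bar X_{I(j)}$. Let $\hat\mu\in\mathcal D$ equal $\hat\mu_j$ on $[(j-1)/n,j/n)$.

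**Step 2:** Report $\hat S_{\rm rel}(\Delta)=\{k/n:\|\hat\mu_{k+1}-\hat\mu_k\|>\Delta\}$.

Step 2 is a plug-in version of the second step of Bastian et al. (2024), without a bootstrap quantile. We measure the error of Step 1 by the Skorokhod distance
$$d(\hat\mu,\mu)=\inf_\varphi\,\sup_s\,\max\{|\varphi(s)-s|,\ \|\hat\mu(s)-\mu(\varphi(s))\|\},$$
where $\varphi$ runs over the increasing bijections of $[0,1]$.

### 2.1 Segmentation by CUSUM splitting

For $U=(l,r]$ and $l<k<r$ define the standardized CUSUM statistic
$$C^y_U(k)=\sqrt{\tfrac{(k-l)(r-k)}{r-l}}\,\big(\bar y_{(l,k]}-\bar y_{(k,r]}\big),\qquad M^y(U)=\max_k\|C_U^y(k)\|,$$
with $M^y(U)=0$ for singletons. Fix a threshold $\xi>0$.

> **Algorithm 1.** Start with the single segment $(0,n]$.
> 1. By any rule, choose an interval $U$ inside a current segment with $M^X(U)>\xi$. Cut that segment at a maximizer of $\|C^X_U\|$.
> 2. Repeat. Stopping is allowed only when every current segment $I$ has $M^X(I)\le\xi$.
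> 3. Let $I(j)$ be the final segment containing $j$.

*Plain binary segmentation* always takes $U$ to be a whole segment. The wild, narrowest-over-threshold and seeded variants (Fryzlewicz, 2014; Baranowski et al., 2019; Kovács et al., 2023) are also covered, if the current segment is included among their candidate intervals.

### 2.2 Segmentation by longest windows

Call $I$ *homogeneous* if
$$\|\bar X_W-\bar X_{W'}\|\le2\xi\big(|W|^{-1/2}+|W'|^{-1/2}\big)\quad\text{for all intervals }W,W'\subset I .$$

> **Algorithm 2.** Let $I(j)$ be the longest homogeneous interval containing $j$. In case of ties take the leftmost.

Here different windows may overlap.

## 3 Finite sample properties

The bounds in this section are deterministic and hold for every mean sequence. The constants are not optimized. The noise enters through
$$\Lambda_n=\max_{W\subset(0,n]}\max\big\{\sqrt{|W|}\,\|\bar\epsilon_W\|,\ M^\epsilon(W)\big\},$$
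where $W$ runs over intervals. The *oscillation* of the mean on a set is the diameter of its values there.

A *$(\delta,\eta)$-partition* consists of integers $0\le\tau_0<\dots<\tau_{m+1}\le n$ such that each cell $P_i=(\tau_{i-1},\tau_i]$ has length at least $\delta$ and oscillation at most $\eta$. It is *complete* if $\tau_0=0$ and $\tau_{m+1}=n$. Put $K_i=\|\mu_{\tau_i+1}-\mu_{\tau_i}\|$ for $1\le i\le m$. The algorithms do not use these partitions.

We say that $\hat\mu$ *tracks* the partition with accuracy $E$ if there are integers $\hat\tau_i$, with $\hat\tau_0=\tau_0$ and $\hat\tau_{m+1}=\tau_{m+1}$, such that
$$|\hat\tau_i-\tau_i|<\frac\delta4,\qquad|\hat\tau_i-\tau_i|\le\Big(\frac{15\xi}{\max\{K_i,E\}}\Big)^2\qquad(1\le i\le m),\tag{3.1}$$
$$\|\hat\mu_j-\mu_{j'}\|\le E\qquad\big(j\in(\hat\tau_{i-1},\hat\tau_i],\ j'\in P_i,\ 1\le i\le m+1\big).\tag{3.2}$$
In (3.2) we exempt $j<\tau_0+\delta/4$ if $\tau_0>0$, and $j>\tau_{m+1}+1-\delta/4$ if $\tau_{m+1}<n$.

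**Theorem 3.1 (Algorithm 1).** *Let $0<\gamma<1$ and $\Lambda_n\le(1-\gamma)\xi$. Fix a complete $(\delta,\eta)$-partition and $\rho>0$. Let $K$ bound the oscillation of the mean on $(0,n]$. Let $\Lambda^*\ge0$ bound $\sqrt{|W|}\|\bar\epsilon_W\|$ for all intervals $W\subset(\tau_i-H,\tau_i+H]\cap(0,n]$, $1\le i\le m$, where $H=7\xi^2/(\gamma\rho)^2$. If*
$$\rho\ge\frac{100}{\gamma}\max\Big\{\eta,\ \frac{\xi\sqrt n}{\delta},\ \frac{K\Lambda^*}{\xi}\Big\},\tag{3.3}$$
*then every run of Algorithm 1 tracks the partition with accuracy $30\rho$.*

**Theorem 3.2 (Algorithm 2).** *If $\Lambda_n\le\xi$, then Algorithm 2 tracks every $(\delta,\eta)$-partition, complete or not, with accuracy $66\max\{\eta,\xi/\sqrt\delta\}$.*

Theorem 3.2 is local. Apply it to the two cells $(\tau-\delta,\tau]$ and $(\tau,\tau+\delta]$ and optimize over $\delta$. The jump at $\tau$ is then estimated within a constant multiple of the error bound available when $\tau$ and the best window length are known. The mean outside these two cells is irrelevant.

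**Remark 3.1.** Tracking gives the statements we want. Suppose that $0=s_0<\dots<s_{m+1}=1$ have gaps at least $b\ge2/n$, and that $\mu$ has oscillation at most $\eta$ on each $[s_{i-1},s_i)$. Then $\tau_i=\lceil ns_i\rceil$ is a complete $(nb/2,\eta)$-partition. Suppose it is tracked with accuracy $E\ge\eta$. The piecewise linear map sending $\hat\tau_i/n$ to $s_i$ gives
$$d(\hat\mu,\mu)\le2E+\min\big\{b,\ (1+(15\xi/E)^2)/n\big\}.\tag{3.4}$$
Moreover $\|J_{\hat\mu}(\hat\tau_i/n)-J_\mu(s_i)\|\le4E$, and all other jumps of $\hat\mu$ and $\mu$ have norm at most $2E$. Hence, simultaneously for all $\Delta>4E$,
$$\hat S_{\rm rel}(\Delta)=\{\hat\tau_i/n:s_i\in S\}\quad\text{for a set }S\text{ with}\quad S_{\rm rel}(\Delta+4E)\subset S\subset S_{\rm rel}(\Delta-4E),\tag{3.5}$$
where $S\subset\{s_1,\dots,s_m\}$.

## 4 Theoretical analysis

We use the following assumptions.

- **(A1)** The sequence $(\epsilon_j)$ is stationary, ergodic and centred, with $\mathbb E\|\epsilon_1\|^2<\infty$.
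- **(A2)** The threshold $\xi=\xi_n$ satisfies $\xi_n\to\infty$, $\xi_n/\sqrt n\to0$ and $\mathbb P(\Lambda_n\le(1-\gamma)\xi_n)\to1$ for some $\gamma\in(0,1)$.
- **(A3)** The $\epsilon_j$ are i.i.d. centred Gaussian, and $\sigma^2=\sup\{{\rm Var}f(\epsilon_1):f\in\mathbb B^*,\|f\|\le1\}>0$.

Under (A1), thresholds satisfying (A2) always exist (Lemma 5.3). In $C([0,1])$ we have $\sigma^2=\max_t{\rm Var}\,\epsilon_1(t)$.

Let $\omega_\mu(b)$ be the infimum of the $\eta$ for which points $s_i$ as in Remark 3.1 exist with gaps at least $b$. This is the usual càdlàg modulus. It tends to $0$ as $b\to0$ for every $\mu\in\mathcal D$ (Billingsley, 1999, Section 12; the proof applies to values in any metric space).

**Theorem 4.1 (consistency for every mean).** *Assume (A1) and (A2). Let $\hat\mu$ come from any version of Algorithm 1 or from Algorithm 2, and let $\mu\in\mathcal D$ be arbitrary.*

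*(i) We have $d(\hat\mu,\mu)\to0$ in probability. The convergence is uniform over any uniformly bounded set of means on which $\omega_\mu(b)\to0$ uniformly.*

*(ii) Suppose no jump has norm exactly $\Delta>0$, and write $S_{\rm rel}(\Delta)=\{t_1<\dots<t_q\}$. Let $\hat\Delta\to\Delta$ in probability. There is a constant $C$ such that, with probability tending to one,*
$$\hat S_{\rm rel}(\hat\Delta)=\{\hat t_1<\dots<\hat t_q\},\qquad\max_i|\hat t_i-t_i|\le C\xi_n^2/n .$$
*Moreover $\|J_{\hat\mu}(\hat t_i)-J_\mu(t_i)\|\to0$ in probability.*

*(iii) Let $\mathbb B=C([0,1])$. For each fixed $\mu$, both conclusions remain true in the sup-norm if Algorithm 1 makes its cuts with the $L^2$-norm.*

The next result shows that neither the noise condition in (A2) nor the condition on $\Delta$ can be dropped.

**Theorem 4.2 (sharpness).** *In (i) and (ii), assume (A3) and let $\xi_n=c\sigma\sqrt{\log n}$.*

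*(i) If $c>\sqrt2$, then (A2) holds, and so does Theorem 4.1.*

*(ii) If $0<c<\sqrt2$, there is a continuous $\mu$ such that, for every version of Algorithm 1 and every $\Delta>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\hat S_{\rm rel}(\Delta)\ne\emptyset\big)=1 .$$

*(iii) Fix any error distribution and $\Delta>0$. Suppose a test has power tending to one at every $\mu\in\mathcal D$ with $S_{\rm rel}(\Delta)\neq\emptyset$. Then its rejection probability has limit superior one at some $\mu$ whose only jump has norm exactly $\Delta$.*

For rates, let $0<\beta\le1$ and define
$$\mathcal H_\beta(L)=\big\{\mu\in\mathcal D:\ \sup_s\|\mu(s)\|\le L,\ \ \omega_\mu(b)\le Lb^\beta\text{ for }0<b\le\tfrac14\big\},\qquad\psi_n=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+1}}.$$
These classes allow Hölder drift together with infinitely many jumps.

**Theorem 4.3 (rates).** *Assume (A3), and fix $\Delta>0$ and $L\ge\Delta+8$. The following hold for large $n$, with positive constants $c_0,C_0$ that do not depend on $n$ or $\mu$.*

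*(i) Run Algorithm 2 with $\xi_n=4\sigma\sqrt{\log n}$. For every $\mu\in\mathcal H_\beta(L)$, with probability at least $1-1/n$,*
$$d(\hat\mu,\mu)\le C_0\psi_n,\qquad|S_{\rm rel}(\Delta+C_0\psi_n)|\le|\hat S_{\rm rel}(\Delta)|\le|S_{\rm rel}(\Delta-C_0\psi_n)|,\tag{4.1}$$
*and the points are matched as in (3.5).*

*(ii) With $c_0$ in place of $C_0$, no estimator satisfies either statement in (4.1) with probability at least $1-1/n$ throughout $\mathcal H_\beta(L)$.*

*(iii) Algorithm 1 with $\xi_n=\sqrt{\log n/\psi_n}$ satisfies (i) with $\sqrt{\psi_n}$ in place of $\psi_n$.*

*(iv) Let $\mathbb B=\mathbb R$. For any thresholds satisfying (A2), and with $c_0$ allowed to depend on $\gamma$, plain binary segmentation obeys*
$$\sup_{\mu\in\mathcal H_\beta(L)}\mathbb P\Big(d(\hat\mu,\mu)\ge c_0\max\Big\{\frac1{\xi_n},\Big(\frac{\xi_n^2}n\Big)^{\frac\beta{2\beta+2}}\Big\}\Big)\ge c_0 .$$
*The maximum is at least $n^{-\beta/(4\beta+2)}$.*

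**Remark 4.1.**

(a) Theorem 4.1 covers two features of the data analysis in Bastian et al. (2024): segmentation in $L^2$ followed by comparison in the sup-norm, and a value of $\Delta$ computed from the data. It also recovers the whole jump curve, and hence the part of the stride that changes. For $\xi_n\asymp\sqrt{\log n}$ the localization error has their order $\log n/n$.

(b) For step functions, their test also controls the level at jumps of size exactly $\Delta$. By Theorem 4.2(iii) this is impossible on all of $\mathcal D$. Under (A3) it is possible on the union of the classes $\mathcal H_\beta(L)$. There, by Theorem 4.3(i) and (3.5), the set $\hat S_{\rm rel}(\Delta+1/\log n)$ from Algorithm 2 recovers $S_{\rm rel}(\Delta)$ with probability tending to one.

(c) For a constant mean, plain binary segmentation works with any $c>0$, by the law of the iterated logarithm. In Theorem 4.2(ii) it is the drift that steers the cuts to the outliers. We do not decide the case $c=\sqrt2$.

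(d) Assumption (A2) requires an upper bound on the noise level. Since $\Lambda_n\ge\max_j\|\epsilon_j\|$, it asks for polynomially growing thresholds when the errors have polynomial tails.

## 5 Appendix

An interval *straddles* $\tau$ if it contains $\tau$ and $\tau+1$. An *end piece* of $I$ is a subinterval sharing an endpoint with $I$. The midpoint of $(l,r]$ is $(l+r)/2$.

### 5.1 Some preliminary results

For $U=(l,r]$ put
$$w(x)=\sqrt{(x-l)(r-x)/(r-l)},\qquad D^y(k)=\sum_{j=l+1}^k(y_j-\bar y_U).$$
Then $D^y(k)=w(k)C^y_U(k)$, and $D^y$ vanishes at $l$ and $r$. Also $w(x)^2\le\min\{x-l,\,r-x,\,|U|/4\}$. For an interval $W\subset U$, the increment of $D^y$ over $W$ is $|W|(\bar y_W-\bar y_U)$. Therefore
$$\|\bar y_W-\bar y_U\|\le M^y(U)\frac{\sqrt{|U|}}{|W|},\qquad\text{and}\qquad\|\bar y_W-\bar y_U\|\le\frac{M^y(U)}{\sqrt{|W|}}\ \text{ for end pieces }W.\tag{5.1}$$

The first lemma is the main tool. It is a quantitative version, for the data themselves, of Venkatraman's observation that a noiseless CUSUM is maximized at a change point.

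**Lemma 5.1.** *Let $k$ maximize $\|C_U^X\|$ on $U=(l,r]$, with value $M>0$, and let $a=\min\{k-l,r-k\}$. Let $f\in\mathbb B^*$ have norm one and satisfy $f(C_U^X(k))=M$.*

*(a) For all integers $1\le s\le k-l$ and $1\le t\le r-k$,*
$$f\big(\bar X_{(k-s,k]}-\bar X_{(k,k+t]}\big)\ge\frac M{12\sqrt a}\min\Big\{1,\frac{\max\{s,t\}}a\Big\}.$$

*(b) If $M>\xi$ and $\Lambda_n\le(1-\gamma)\xi$, there is an interval straddling $k$, of length at most $6a/\gamma^2$, on which the mean has oscillation at least $\gamma\xi/(2\sqrt a)$.*

*Proof.* (a) We have $f(D^X)\le Mw$ at all integers of $[l,r]$, with equality at $k$. Comparing increments on both sides of $k$ gives
$$f\big(\bar X_{(k-s,k]}-\bar X_{(k,k+t]}\big)\ge M\Big(\frac{w(k)-w(k-s)}s-\frac{w(k+t)-w(k)}t\Big).\tag{5.2}$$
Direct differentiation gives $w''=-1/(4w^3)$, and $w(k\pm x)^2\le a+x$. By Taylor's formula the bracket in (5.2) is at least $\Gamma(s)+\Gamma(t)$, where
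$$\Gamma(s)=\int_0^s\Big(1-\frac xs\Big)\frac{dx}{4(a+x)^{3/2}}=\frac{s}{2\sqrt a\,(\sqrt{a+s}+\sqrt a)^2}.$$
The function $\Gamma$ is increasing, and $\Gamma(s)\ge s/(12a^{3/2})$ for $s\le a$. This proves (a).

(b) By symmetry let $a=k-l$. Put $t=\min\{r-k,\lceil4/\gamma^2\rceil a\}$ and $V=(l,k+t]$, so that $|V|\le 6a/\gamma^2$. We claim that $\|C_V^X(k)\|\ge(1-\gamma/2)M$. This is clear if $V=U$. Otherwise put $v=at/(a+t)$. Since $v\le w(k)^2$ and $w(k+t)^2\le a+t$, inequality (5.2) with $s=a$ gives
$$\|C_V^X(k)\|\ge M\sqrt v\Big(\frac{w(k)}v-\frac{w(k+t)}t\Big)\ge M\big(1-\sqrt{a/t}\big)\ge(1-\gamma/2)M .$$
Subtracting the noise yields $\|C^\mu_V(k)\|\ge\gamma\xi/2$. The left side is at most $\sqrt a$ times the oscillation on $V$. ∎

Given a $(\delta,\eta)$-partition, call a cell $P$ *dominant* for $I$ if $|I\cap P|\ge\min\{|I|/2,\delta/4\}$.

**Lemma 5.2.** *Let $E_0>0$ and $E_0\ge\eta$. Suppose that the midpoint of $I(j)$ is nondecreasing in $j$. Suppose also that each $I=I(j)$ with $j\in(\tau_0,\tau_{m+1}]$ satisfies:*

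*(H1) $\|\bar X_I-\mu_{j'}\|\le E_0$ for all $j'$ in any cell that is dominant for $I$;*

*(H2) $\|\bar X_I-\bar\mu_W\|\le5\xi/\sqrt{|W|}$ for all end pieces $W$ of $I$.*

*Then $\hat\mu$ tracks the partition with accuracy $6E_0$.*

*Proof.* Consider only $j\in(\tau_0,\tau_{m+1}]$. Suppose that a cell $P$ meets $I=I(j)$ without being dominant, and put $W=I\cap P$. Then $W\ne P$ and $W\neq I$. So $W$ is an end piece, and $I$ straddles exactly one endpoint $\tau_i$ of $P$. Since $|W|<|I|/2$, the midpoint of $I$ lies strictly on the other side of $\tau_i$. If $1\le i\le m$, the cell $P'$ on that side is dominant, because $|I\cap P'|\ge\min\{|I|-|W|,\delta\}$. Then (H1) and (H2) give
$$K_i\le E_0+5\xi/\sqrt{|W|}+\eta .\tag{5.3}$$

For $1\le i\le m$, call $\tau_i$ *large* if $K_i>4E_0$. If $\tau_i$ is not large, set $\hat\tau_i=\tau_i$. If it is large, define $\hat\tau_i\in[\tau_0,\tau_{m+1}]$ so that $j\le\hat\tau_i$ exactly when the midpoint of $I(j)$ is at most $\tau_i$. Say that $j$ *crosses* $\tau_i$ if exactly one of $j\le\tau_i$ and $j\le\hat\tau_i$ holds.

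We claim that $j$ crosses a large $\tau_i$ if and only if its own cell is not dominant for $I(j)$ and $\tau_i$ is the endpoint of that cell straddled by $I(j)$. The first paragraph shows sufficiency. Conversely, if $j$ crosses $\tau_i$, then $I(j)$ straddles $\tau_i$. By (H1) the two adjacent cells cannot both be dominant. The midpoint lies on the side opposite to the nondominant one, so $j$ belongs to the corresponding end piece $W$. This proves the claim.

For a crossing $j$ this end piece is adjacent to $\tau_i$. It has $|W|<\delta/4$ and, by (5.3), $|W|\le(10\xi/K_i)^2$. As $\max\{K_i,6E_0\}\le\frac32K_i$, we obtain (3.1).

Finally let $j\in P$ be a nonexempt index. If $P$ is dominant for $I(j)$, then $j$ crosses nothing, and (H1) gives (3.2). Otherwise the straddled endpoint $\tau_i$ has $1\le i\le m$, since $j$ is not exempt. If $\tau_i$ is large, then $j$ crosses to the dominant cell $P'$, and (H1) applies again. If it is not large, then $j$ crosses nothing, and for $j'\in P$ we have $\|\hat\mu_j-\mu_{j'}\|\le E_0+K_i+\eta\le6E_0$. ∎

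**Lemma 5.3.** *Under (A1), $\Lambda_n=o(\sqrt n)$ almost surely. Under (A3), $\Lambda_n\le(1+o_{\mathbb P}(1))\sigma\sqrt{2\log n}$, and $\mathbb P(\Lambda_n>4\sigma\sqrt{\log n})\le1/n$ for large $n$.*

*Proof.* The triangle inequality gives $\Lambda_n\le\sqrt2\max_W\sqrt{|W|}\|\bar\epsilon_W\|$. Fix $b>0$. By the ergodic theorem for Bochner integrable variables, $\max_{k\le n}\|\sum_{j\le k}\epsilon_j\|=o(n)$. So intervals with $|W|\ge bn$ contribute $o(\sqrt n)$. Uniformly over shorter intervals,
$$|W|\,\|\bar\epsilon_W\|^2\le\sum_{j\in W}\|\epsilon_j\|^2\le bn\,\mathbb E\|\epsilon_1\|^2+o(n).$$
Letting $b\to0$ proves the first claim.

Under (A3), $\Lambda_n$ is the maximum of $O(n^3)$ variables $\|\sum_jz_j\epsilon_j\|$ with unit vectors $z\in\mathbb R^n$. Each is distributed as $\|\epsilon_1\|$. Gaussian concentration (Ledoux, 2001) states that $\mathbb P(\|\epsilon_1\|>\mathbb E\|\epsilon_1\|+\sigma x)\le e^{-x^2/2}$. A union bound gives the last claim.

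Each $z$ is determined by a position (the split point, for a CUSUM) and one or two lengths. Fix $\nu>0$ and round the lengths down to the set $\{\lceil(1+\nu)^i\rceil:i\ge0\}$. This leaves $O(n\log^2n)$ vectors $z'$. They satisfy $\langle z,z'\rangle\ge(1+\nu)^{-1/2}$, and hence $|z-z'|^2\le\nu$. Union bounds over the $z'$ and over the differences give
$$\Lambda_n\le(1+o_{\mathbb P}(1))\,\sigma\big(\sqrt{2\log n}+\sqrt{6\nu\log n}\big).$$
Let $\nu\to0$. ∎

### 5.2 Proof of Theorem 3.1

We verify the conditions of Lemma 5.2 with $E_0=5\rho$. The midpoints are clearly monotone. A final segment $I$ has $M^X(I)\le\xi$, so (5.1) gives (H2).

For (H1), let $P$ be dominant for $I$ and put $W=I\cap P$. It suffices to show that $\|\bar X_I-\bar\mu_W\|\le4\rho$. Set $h=\xi^2/\rho^2$. By (3.3), $h<\delta/2$.

*Long segments.* If $|I|\ge h$, then (5.1) gives
$$\|\bar X_I-\bar\mu_W\|\le\frac{2\xi\sqrt{|I|}}{|W|}\le\max\Big\{\frac{4\xi}{\sqrt{|I|}},\frac{8\xi\sqrt n}\delta\Big\}\le4\rho .$$

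*Short segments.* Let $|I|<h$. At least one endpoint of $I$ is a cut. Let $k$ be the endpoint created last, say by maximization on $U=(l,r]$. By symmetry assume that $k$ is the right endpoint. The left endpoint already existed, so $(l,k]\subset I$. Thus $a=\min\{k-l,r-k\}\le|I|<h$, which means that $\rho<\xi/\sqrt a$.

Lemma 5.1(b) gives an interval around $k$ of length at most $6h/\gamma^2$ with oscillation at least $\gamma\xi/(2\sqrt a)>\eta$. This has two consequences. First, that interval straddles some $\tau_i$. So $I\cup(k,k+a]\subset(\tau_i-H,\tau_i+H]$, where the noise is bounded by $\Lambda^*$. Second, $K\ge\gamma\xi/(2\sqrt a)$. By (3.3),
$$\|\bar\epsilon_I\|\le\frac{\Lambda^*}{\sqrt a}\le\frac{2K\Lambda^*}{\gamma\xi}\le\frac\rho{50},\qquad\text{and hence}\qquad\Lambda^*\le\frac{\xi}{50}.\tag{5.4}$$
If $I\subset P$, we are done.

Otherwise $I$ straddles exactly one partition point $\tau$. The windows $W_1=(\max\{l,\tau\},k]$ and $(k,k+a]$ lie in one cell, because $k+a-\tau<2h<\delta$. Lemma 5.1(a) gives
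$$\frac\xi{12\sqrt a}\le\eta+\frac{\Lambda^*}{\sqrt a}+\frac{\Lambda^*}{\sqrt{|W_1|}}\le\frac{3\xi}{100\sqrt a}+\frac{\Lambda^*}{\sqrt{|W_1|}} .$$
Consequently
$$|W_1|/a\le(20\Lambda^*/\xi)^2\le8\Lambda^*/\xi<1/2 .$$
In particular $|W_1|<k-l$, so $W_1=(\tau,k]$. This is less than half of $I$, so $W=I\setminus W_1$. Hence
$$\|\bar\mu_I-\bar\mu_W\|\le K|W_1|/|I|\le8K\Lambda^*/\xi\le\rho .$$
Together with (5.4) this proves (H1). ∎

### 5.3 Proof of Theorem 3.2

Let $j<j'$ with $I(j)\neq I(j')$. Neither interval contains the other, since the longer one would then be preferred at both points. Nor can both intervals contain both points, since the choice follows one total order. Hence both endpoints of $I(j)$ are smaller than the corresponding endpoints of $I(j')$, and the midpoints are monotone.

Put $\rho=\max\{\eta,\xi/\sqrt\delta\}$ and $h=\xi^2/\rho^2\le\delta$. Every interval of length $\lceil h\rceil$ inside a cell is homogeneous. This is trivial if $h\le1$. Otherwise its subintervals have length at most $4h$, so that $\eta\le\xi(|W|^{-1/2}+|W'|^{-1/2})$, and the noise obeys the same bound. Thus $|I(j)|\ge h$ for $j\in(\tau_0,\tau_{m+1}]$.

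Homogeneity of $I=I(j)$, used with $W'=I$, gives $\|\bar X_I-\bar\mu_W\|\le5\xi/\sqrt{|W|}$ for every interval $W\subset I$. This includes (H2). A dominant cell has $|I\cap P|\ge h/4$, so (H1) holds with $E_0=11\rho$. Apply Lemma 5.2. ∎

### 5.4 Proof of Theorem 4.1

Fix $\rho>0$ and put $\eta=\gamma\rho/100$. Choose $b$ with $\omega_\mu(b)<\eta$, and take the partition of Remark 3.1. It has $m\le1/b$ and $\delta=nb/2$, so $\xi_n\sqrt n/\delta\to0$.

By stationarity, $\Lambda^*$ can be taken as a maximum of at most $1/b$ variables, each stochastically smaller than $\Lambda_{\lceil2H\rceil}$. Since $H\asymp\xi_n^2\to\infty$, Lemma 5.3 gives $\Lambda^*=o_{\mathbb P}(\xi_n)$. Thus (3.3) holds with probability tending to one, and Algorithm 1 tracks the partition with accuracy $30\rho$. By Theorem 3.2, so does Algorithm 2. These probability bounds depend on $\mu$ only through $b$ and $K$. As $\rho$ is arbitrary, (3.4) proves (i).

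Only finitely many jumps exceed $\Delta/2$, and none has norm $\Delta$. So $S_{\rm rel}(\cdot)$ is constant in a neighbourhood of $\Delta$. For small $\rho$, (3.5) and (3.1) give the number and locations in (ii). The jump errors are at most $120\rho$ by Remark 3.1, and $\rho$ is arbitrary.

For (iii), define all quantities with the sup-norm. They bound their $L^2$ counterparts, so Theorem 3.1 gives tracking in $L^2$. Its proof also shows that $\|\bar\epsilon_I\|_\infty\le\rho$ for every final segment: use $|I|\ge h$ for long segments and (5.4) for short ones. Hence $\|\bar\mu_{I(j)}-\mu_{j'}\|_2\le31\rho$ for $j,j'$ as in (3.2).

Both elements lie in the closed convex hull of the range of $\mu$. This set is compact in $C([0,1])$, so on it the identity map from $L^2$ to $C([0,1])$ is uniformly continuous. Thus (3.2) holds in the sup-norm with an accuracy that tends to zero with $\rho$. The shifts remain at most $(\xi_n/(2\rho))^2$, and the arguments above apply. ∎

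### 5.5 Proof of Theorem 4.2

Part (i) follows from Lemma 5.3.

#### 5.5.1 Proof of part (ii)

Put $B=2/c>1$. We work on the event $\Lambda_n\le B\xi$, whose probability tends to one. Choose $\nu>0$ with $(1+\nu)c<\sqrt2$, and a unit vector $u\in\mathbb B$.

*Step 1: a small drift that forces short segments.* Fix $A\in(0,1]$ and a nondegenerate closed interval $T\subset(0,1)$. Let $G=\{j:(j-1)/n\in T\}$, and let $G'$ be its middle third. Choose $b\in(0,1)$ such that both outer thirds have at least $bn$ elements for large $n$. Let $\delta$ be the smallest even integer with
$$A\sqrt{b\delta}\ge32B\xi.\tag{5.5}$$
Then $\delta\asymp\xi^2$. Define
$$\delta_i=16^i\delta,\qquad\chi_i(j)=(-1)^{\lceil j/\delta_i\rceil},\qquad g_j=A\sum_{i\ge0}4^{-i}\chi_i(j),$$
so that $|g_j|\le2A$. Consider any mean sequence with values in $\mathbb Ru$ that equals $g_ju$ on $G$.

Let $U$ meet $G'$ and have $|U|\ge4\delta$. Then $|U\cap G|\ge\min\{|U|,bn\}$, which for large $n$ is at least $\max\{b|U|,4\delta\}$. Choose $i$ with $4\delta_i\le|U\cap G|<64\delta_i$. Then $U\cap G$ contains an interval $(2p\delta_i,2(p+1)\delta_i]$ with $p$ an integer. On this interval the coarser waves are constant, and the finer ones average to zero on each half. The averages of the mean over the two halves therefore differ by $2A4^{-i}$ in norm. By (5.1), $M^\mu(U)\ge A\sqrt{b\delta}/8\ge4B\xi$, so
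$$M^X(U)\ge3B\xi .\tag{5.6}$$
In particular, all final segments meeting $G'$ are shorter than $4\delta$.

*Step 2: an outlier next to a small jump.* A *site* is an integer $\tau\equiv7\delta\pmod{16\delta}$ with $Z=(\tau-5\delta,\tau+5\delta]\subset G'$. The number of sites is of order $n/\log n$, and their sets $Z$ are disjoint. On $Z$ the mean is a constant plus $A\chi_0u$.

Fix a constant $\kappa>0$ with $\kappa\sqrt{2\delta}\le\xi/200$ for large $n$. By (5.5), $\kappa\le A/20$. Call a site *good* if:

- (G1) $\|\epsilon_{\tau+1}\|\ge(1+\nu)\xi$;
- (G2) $\|\bar\epsilon_W\|\le\kappa$ for all $W\subset Z$ of the form $(\,\cdot\,,\tau]$ or $(\tau+1,\,\cdot\,]$;
- (G3) $\sqrt{|W|}\|\bar\epsilon_W\|\le\xi/1000$ for all intervals $W\subset Z$ not containing $\tau+1$.

Event (G1) is independent of the other two and has probability at least $n^{-(1+\nu)^2c^2/2+o(1)}$. Event (G3) has probability tending to one by Lemma 5.3.

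The probability of (G2) is bounded away from zero. Indeed, by the strong law there is an integer $y_0$ such that, with positive probability, $\|\sum_{j\le y}\epsilon_j\|\le\kappa(y+y_0)/2$ for all $y$. Precede such a sequence by $y_0$ errors of norm at most $\kappa/2$. This also has positive probability, since a centred Gaussian law charges every ball about $0$. All initial averages are then at most $\kappa$ in norm. Apply this to the two independent sides of $\tau+1$.

The sites are independent and $(1+\nu)^2c^2/2<1$. So a good site $\tau$ exists with probability tending to one.

*Step 3: the only possible cuts with $|k-\tau|<\delta/2$ are $\tau$ and $\tau+1$.* Suppose that $\tau+1<k<\tau+\delta/2$ is a cut. The case $k<\tau$ is symmetric. Let $U=(l,r]$, $a$, $M$ and $f$ be as in Lemma 5.1. The mean is constant on the union of
$$W_1=(\max\{l,\tau+1\},k],\qquad W_2=(k,\min\{r,\tau+\delta\}].$$

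First let $a<2\delta$. Then $|W_2|\ge a/4$, and Lemma 5.1(a) gives $\|\bar\epsilon_{W_1}\|+\|\bar\epsilon_{W_2}\|\ge\xi/(48\sqrt a)$. But (G3) bounds the second term by $\xi/(500\sqrt a)$. The first is at most $\xi/(200\sqrt a)$, by (G3) if $l\ge\tau+1$ and by (G2) otherwise. This is a contradiction.

Now let $a\ge2\delta$. Then $M\ge3\Lambda_n$ by (5.6). Write $C_U^\mu(k)=zu$. From $|z|\le M+\Lambda_n$ and $zf(u)\ge M-\Lambda_n$ we get $|f(u)|\ge1/2$.

The windows $V_1=(k-2\delta,k]$ and $V_2=(k,k+2\delta]$ are full periods of $\chi_0$. On both, the mean has average $\bar\mu_{W_1}-Au$. By (5.5) and (G2), the noise averages on $V_1,V_2,W_1,W_2$ have norm at most $A/20$. Lemma 5.1(a) gives
$$f(\bar X_{V_1}-\bar X_{W_2})\ge0,\qquad f(\bar X_{W_1}-\bar X_{V_2})\ge0 .$$
These imply $|f(u)|\le1/10$, again a contradiction.

*Step 4: a large false jump.* Suppose there is no cut with $|k-\tau|<\delta/2$. Then a final segment $I$ contains $(\tau-\delta/2,\tau+\delta/2]$. It has $|I|<4\delta$ and $M^\mu(I)\le2B\xi$. Applying (5.1) to the two halves of that interval gives $2A\le16B\xi/\sqrt\delta$, contrary to (5.5).

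So $\tau$ or $\tau+1$ is a cut, and $\{\tau+1\}$ is an end piece of its final segment $I$. By (5.1) and (G1),
$$\|\bar X_I\|\ge\|X_{\tau+1}\|-\xi\ge\nu\xi-2A .$$
The segment on the other side of this cut is of the form in (G2), so its average has norm at most $2A+\kappa$. The estimated jump is at least $\nu\xi-5$, which tends to infinity.

*Step 5: one fixed mean.* The event used above depends only on the noise. For $q\ge1$ apply the construction with $A=1/q$ and an interval $T_q\subset(2^{-q},2^{1-q})$. Choose an increasing sequence $n_q$ such that the event has probability at least $1-1/q$ for $n=n_q$.

On $[2^{-q},2^{1-q}]$ let $g$ be continuous, bounded by $2/q$, zero at both endpoints, and equal to the required values at the design points for $n_q$ in $T_q$. Put $g(0)=0$. Then $\mu=gu$ is continuous and has the asserted property. ∎

#### 5.5.2 Proof of part (iii)

Fix a unit vector $u$ and an irrational $s_0\in(0,1)$. Start with $g_1=(\Delta+1)\mathbf 1_{[s_0,1]}$ and $t_1=1$.

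Suppose that $g_q$ equals $\Delta+1/q$ on $[s_0,t_q]$. Choose $n_q$, larger than all previous choices, such that the test rejects under $g_qu$ with probability at least $1-1/q$. Choose $t\in(s_0,t_q)$ such that $[s_0,t]$ contains no design point for $n_q$, and put $t_{q+1}=(s_0+t)/2$. Let $g_{q+1}$ equal $\Delta+1/(q+1)$ on $[s_0,t_{q+1}]$, equal $g_q$ outside $[s_0,t)$, and interpolate linearly on $[t_{q+1},t]$.

The uniform limit $g$ has a single jump, of size $\Delta$. It agrees with $g_q$ at all design points for $n_q$. So $\mu=gu$ proves the claim. ∎

### 5.6 Proof of Theorem 4.3

*Parts (i) and (iii).* Work on the event $\Lambda_n\le4\sigma\sqrt{\log n}$ of Lemma 5.3. Use the partition of Remark 3.1 with $\eta=2Lb^\beta$.

For (i), choose $b^\beta=\psi_n$. Then $\xi_n/\sqrt\delta\asymp\psi_n$, and Theorem 3.2 gives accuracy $O(\psi_n)$.

For (iii), choose $b^\beta=\sqrt{\psi_n}$, $\gamma=1/2$, $K=2L$ and $\Lambda^*=\Lambda_n$. Since $\sqrt{\log n/n}=\psi_nb$, all three terms in (3.3) are $O(\sqrt{\psi_n})$.

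In both cases $b\le b^\beta$, and (3.4) and (3.5) finish the proof.

*Part (ii).* Take $u$ in the Cameron–Martin space of $\epsilon_1$ with $\|u\|=1$. With $b^\beta=3c_0\psi_n$, put
$$\mu^\pm(s)=\big\{\Delta\pm(b+\tfrac12-s)_+^\beta\big\}\mathbf 1_{[1/2,1]}(s)\,u .$$
Both functions belong to $\mathcal H_\beta(L)$. Each has one jump, of norm $\Delta\pm3c_0\psi_n$, and so $d(\mu^+,\mu^-)\ge3c_0\psi_n$. Either statement in (4.1) with constant $c_0$ would therefore identify the sign.

The Kullback–Leibler divergence between the two laws is at most a constant times $nb^{2\beta+1}$. For small $c_0$ this is at most $\frac12\log n$. Any test between two laws with divergence ${\rm KL}$ has maximal error probability at least $e^{-{\rm KL}}/4$ (Tsybakov, 2009, Theorem 2.2). Here that is at least $n^{-1/2}/4>1/n$.

*Part (iv), second term.* Let $\mu(s)=(b-|s-\frac12|)_+^\beta$ with $b^{1+\beta}=\gamma\xi/(9\sqrt n)$. For large $n$, the mean is supported in $[\frac13,\frac23]$ and $\sum_j\mu_j\le3nb^{1+\beta}$. Hence
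$$M^\mu((0,n])\le3n^{-1/2}\sum_j\mu_j\le\gamma\xi .$$
On the event in (A2), plain binary segmentation makes no cut. Then $\hat\mu$ is constant and $d(\hat\mu,\mu)\ge b^\beta/2$.

*Part (iv), first term.* The second term is the larger one when $\xi\ge n^{1/6}$, so assume $\xi<n^{1/6}$. Put $\theta=1/\xi$, $\tau=\lceil n/2\rceil$ and
$$\mu(s)=1\quad(s<\tfrac12),\qquad\mu(s)=-\theta-4(1-\theta)(s-\tfrac12)\quad(s\ge\tfrac12).$$
This function belongs to $\mathcal H_\beta(L)$ and has integral zero. Direct integration gives
$$0\le\Phi(s):=\frac{\int_0^s\mu}{\sqrt{s(1-s)}}\le1-2(s-\tfrac12)^2,\qquad\Phi(\tfrac12)=1 .$$
On $U=(0,n]$ we have $C_U^X(k)=\sqrt n\,\Phi(k/n)+O_{\mathbb P}(\sqrt{\log n})$ uniformly in $k$. So with probability tending to one, the first cut $k_1$ satisfies $|k_1-\tau|\le n^{4/5}$ and $M=C_U^X(k_1)\in[\sqrt n/2,2\sqrt n]$. Uniformly for $|k-\tau|\le n^{4/5}$,
$$|\bar X_U|+\sqrt n\,|w'(k)|=O_{\mathbb P}(n^{-1/5})=o_{\mathbb P}(\theta).\tag{5.7}$$

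For $|y|\le n^{4/5}$ define
$$\phi(y)=w(\tau+y)\{C_U^X(\tau+y)-C_U^X(\tau)\}=D^X(\tau+y)-C_U^X(\tau)\,w(\tau+y).$$
By (5.7), to the left of $0$ this is bounded, with probability tending to one, by a random walk with drift $-1/2$. So $\max_{y\le0}\phi(y)=O_{\mathbb P}(1)$. For $y\ge0$, uniformly,
$$\phi(y)=\sum_{j=\tau+1}^{\tau+y}\epsilon_j-\theta y\,(1+o_{\mathbb P}(1)).$$
By Donsker's theorem, $\phi(\lfloor t\xi^2\rfloor)/\xi$ converges weakly on $[0,450]$ to $\sigma\mathbb W(t)-t$, where $\mathbb W$ is a Brownian motion. Thus, with probability bounded away from zero,
$$\max_{y\le225\xi^2}\phi(y)<\xi\qquad\text{and}\qquad\phi(\lfloor450\xi^2\rfloor)>2\xi .$$
Since $w(\tau+y)/w(\tau)\to1$ uniformly, this forces $k_1>\tau+225\xi^2$.

Let $(k,k_1]$ be the final segment ending at $k_1$. Maximality of $k_1$, concavity of $w$ and (5.7) give, with probability tending to one,
$$\hat\mu_{k_1}\ge\bar X_U+M\,\frac{w(k_1)-w(k)}{k_1-k}\ge\bar X_U+Mw'(k_1)\ge-\theta/2 .$$
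By Section 5.4, again with probability tending to one, $\hat\mu$ tracks a complete partition containing $\tau$ with accuracy $1/2$. The jump at $\tau$ has size at least $1$, so $\hat\tau\le\tau+225\xi^2<k_1$. Then (3.2) gives $\hat\mu_{k_1}\le1/2$.

Thus $\hat\mu$ takes a value in $[-\theta/2,1/2]$, while $\mu$ takes values only in $(-\infty,-\theta]\cup\{1\}$. It follows that $d(\hat\mu,\mu)\ge1/(2\xi)$ with probability bounded away from zero. ∎
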